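# An infeasible primal-dual algorithm with parallel time governed by the distance to an optimal basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear optimization problem with $n$ variables, together with a guess of an optimal basis. We assume that the guess misclassifies at most $r$ indices of some primal-dual optimal pair whose components are at most $\xi$. We give a deterministic infeasible-start algorithm, with a barrier update parameter independent of $n$, that computes the optimal value to within $\epsilon$ in

$$O\big(r^{5/3}\log^3 n\,\log(n\xi^2/\epsilon)\big)$$

rounds. A round consists of at most $n$ independent Newton systems and takes polylogarithmic parallel time. The guess need not be feasible, and no condition number of the matrix enters the bound. If the pair is strictly complementary, with smallest positive component $\sigma$, then the choice $\epsilon=n\sigma^2$ also yields the optimal partition, and the pair itself when it is unique. If the starting point also bounds the components predicted to be positive from above, within a constant factor for all but $\ell\ge1$ of them, then $2\ell$ systems per round suffice. As an application, the exact value of a matrix game that has an equilibrium of polylogarithmic support, and integer payoffs of polylogarithmic length, can be computed in polylogarithmic time with polynomially many processors.

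**Keywords** Linear optimization · Infeasible interior-point methods · Warm start · Optimal partition · Parallel complexity

**MSC Classification** 90C05 · 90C51 · 68W10

## 1 Introduction

We study the linear optimization (LO) problem and its dual,

$$(P)\quad \min\ c^Tx\ \text{ s.t. }\ Ax=b,\ x\ge0,$$

$$(D)\quad \max\ b^Ty\ \text{ s.t. }\ A^Ty+s=c,\ s\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$.

Interior-point methods gain a digit of accuracy in $O(\sqrt n)$ Newton steps [16], or in $\sqrt m$ steps up to logarithmic factors [10]. These square-root bounds are also the best general bounds on parallel time that we know of in the literature. Vladu [19] obtained the exponent $1/3$ for problems defined by M-matrices. Jiang, Kyng and Zöcklein [9] need only logarithmically many outer iterations, but each contains about $n^2$ consecutive coordinate updates. Since LO is P-hard [6], a polylogarithmic bound for all problems is not expected.

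Roos [17] introduced an infeasible interior-point method (IIPM) with full Newton steps. It starts from a centered point $x^0=s^0=\xi e$ that dominates an optimal pair. Guerdouh, Chikouche and Kheirfam [8] derived its feasibility step from a hyperbolic kernel function and proved an $O(n)$ bound per digit. Their theory uses a barrier update parameter $\theta$ of order $1/n$, whereas their experiments use values between $0.4$ and $0.7$. This raises the question of what can replace the dimension in the complexity bound when $\theta$ is constant.

Our answer is the number $r$ of errors in a guess of an optimal basis. Such a guess is available in reoptimization. It is also available for problems in inequality form with sparse primal and dual solutions, where the slack basis serves. The warm-start bounds of Yıldırım and Wright [20] depend on condition numbers and on the size of the change in the data, not on $r$. Clarkson's algorithm [3] needs small bases for the subproblems it samples, not only at the optimum. For games with small supports, Maiti et al. [13] bound a different resource, the number of payoffs read. Trying all bases near the guess takes up to $n^r$ processors.

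Our main result, Theorem 3.7, gives parallel time $r^{5/3}$ per digit, up to logarithmic factors, with polynomially many processors. This is polynomially below $\sqrt n$ whenever $r\le n^{3/10-\delta}$. To our knowledge, no bound polynomial in $r$ and $\log n$ was known for an arbitrary guess. The theorem covers nondegenerate problems, whose primal and dual solutions together have $n$ positive components of unknown and widely different sizes.

In [8, 17], domination of an optimal pair is assumed at the starting point only. We make it an invariant. Every main iteration multiplies either the upper bound on $x_j^*$ or the upper bound on $s_j^*$ by $1-\theta$, for every $j$. By complementarity, one of these two choices is safe. The work lies in finding a safe choice in a number of steps that depends on $r$ rather than on $n$.

Several ingredients are known. Shrinking coordinate bounds geometrically goes back to Chubanov [2], and reading the optimal partition off the iterates to Mehrotra and Ye [15]. Our inner step is a Douglas–Rachford step [11]. Its multiplicative weights follow ideas of Clarkson [3], Littlestone [12], and the width reduction method [1, 7]. We use no kernel function.

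We use the following notation. The all-one vector is $e$, and $e_J$ is the indicator vector of a set $J$. Products, quotients and squares of vectors are componentwise, as are $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the projection onto $[-1,1]^n$.

Section 2 describes the algorithm and Sect. 3 analyzes it. Section 4 gives applications, and Sect. 5 discusses the limits of the result.

## 2 Preliminaries

This section defines the guess, the starting point and the feasibility step. Put

$$\mathcal F=\{(x,s):\ Ax=b,\ A^Ty+s=c\text{ for some }y\}.$$

No sign constraints are imposed. The set $\mathcal F$ is affine of dimension $n$, and

$$(x-x')^T(s-s')\ge0\qquad\text{for all }(x,s),(x',s')\in\mathcal F.\tag{1}$$

For LO, (1) holds with equality. We call any $n$-dimensional affine set satisfying (1) *monotone*.

An *optimal pair* is a nonnegative $(x^*,s^*)\in\mathcal F$ with $x^*s^*=0$. It is *strictly complementary* if $x^*+s^*>0$. Every solvable LO problem has such a pair, and its two supports form the *optimal partition* [18].

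The algorithm receives a guess $G\subseteq\{1,\dots,n\}$, an integer $1\le r\le n$, and a starting point with

$$x^0>0,\qquad s^0>0,\qquad x^0s^0=\mu^0e.$$

Given an optimal pair, an index $j$ is an *error* if $j\in G$ and $s_j^*>0$, or if $j\notin G$ and $x_j^*>0$. For example, the basic pair of an optimal basis $B$ has at most $|G\triangle B|$ errors.

**Definition 2.1** An optimal pair is *admissible* if $x^*\le x^0$, $s^*\le s^0$, and it has at most $r$ errors.

The choice made in [8, 17] is $x^0=s^0=\xi e$ and $\mu^0=\xi^2$, where $\|x^*+s^*\|_\infty\le\xi$.

We use two changes of variables, both of which preserve monotonicity.

- *Exchange.* For each $j\in G$, interchange $x_j$ and $s_j$. The errors are then exactly the nonzero components of $x^*$.
- *Scaling.* Given $\bar x,\bar s>0$ with $\bar x\bar s=\mu e$, replace $(x,s)$ by $(x/\bar x,s/\bar s)$.

We write $\bar{\mathcal F}$ for the exchanged and scaled set.

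Given $u,v\in\mathbb R^n$ and weights $\gamma>0$, the *feasibility step* finds $d$ such that

$$(u+\gamma d,\ v-d)\in\bar{\mathcal F}.\tag{2}$$

Let $(\hat x,\hat s)$ be the point $(u,v)$ in the original variables. Then (2) is the Newton system

$$A\Delta x=b-A\hat x,\qquad A^Ty+\Delta s=c-\hat s,\qquad \Delta x+D\Delta s=0,$$

with $D$ a positive diagonal matrix. This is the usual feasibility system of an IIPM, with the whole residual removed and, as in [14], no centering term.

Fix $\theta\in(0,1)$ and put

$$a=1-\theta,\qquad \rho=\lceil r^{1/3}\rceil,\qquad \lambda=\frac1{16\rho}.$$

Choose an integer $T\ge2$ such that

$$T\ge3600\,a^{-4}\rho^5\Lambda^2,\qquad\text{where }\Lambda=\log(nT).\tag{3}$$

We can and do take $T=O(a^{-4}r^{5/3}\log^2(n/a))$. Finally, let $h=1/(nT^2)$.

The following procedure examines a set $J$ of indices.

---

**Procedure Test$(J)$**

Set $w:=0$ and $\gamma:=e/n$. Repeat the following $T$ times.

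1. *Vote.* Find $\beta\in[0,a]$ such that
$$\beta=\Big(a-\sum_{k\in J}\gamma_k(w_k+\beta)_+\Big)_+.\tag{4}$$
Vote "yes" if $\beta<a/2$, and "no" otherwise.
2. *Feasibility step.* Put $u:=\gamma(w+\beta e_J)_+$ and $v:=(w+\beta e_J)_-+\beta e_J$. Solve (2) for $d$.
3. *Damping.* Put
$$q:=\Pi(w+d)-w,\qquad z:=(w+d-e)_+,\qquad g:=d^2+z,\qquad \alpha:=\frac1{\max(1,\gamma^Tg)}.$$
4. *Update.* Set $w:=w+\alpha q$ and $\gamma:=\gamma(e+\lambda\alpha g)$.
5. *Rounding.* Round $w$ toward zero and $\gamma$ upward, to multiples of $h$.

Return "yes" if more than half of the votes were "yes", and "no" otherwise.

---

Rounding is needed only for the bit complexity statement in Sect. 4. The whole method is as follows.

---

**Algorithm 1: Primal-dual infeasible algorithm with a guessed basis**

**Input:** $G$, $r$, $(x^0,s^0)$, an accuracy $\epsilon>0$, and $\theta\in(0,1)$.

Perform the exchange, also in $(x^0,s^0)$. Set $(\bar x,\bar s,\mu):=(x^0,s^0,\mu^0)$.

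**while** $n\mu\ge\epsilon$:

1. *Search.* Call Test$(\{1,\dots,n\})$. Whenever a set with more than one element receives "yes", split it into two halves and test both. Tests at the same level run simultaneously. Let $I$ consist of the indices $j$ for which $\{j\}$ receives "yes".
2. *$\mu$-update.* Set $\bar s_j:=a\bar s_j$ for $j\in I$, set $\bar x_j:=a\bar x_j$ for $j\notin I$, and set $\mu:=a\mu$.

**end while**

Take one feasibility step with $u=v=0$ and $\gamma=e$. Undo the scaling and the exchange to obtain $(x,s)\in\mathcal F$. Undo the exchange in $(\bar x,\bar s)$.

**Output:** the number $c^Tx$ and the set $\hat B=\{j:\bar x_j>\bar s_j\}$.

---

A *round* is one pass through steps 1–5 of all the tests at a given level. The final feasibility step also counts as a round. Besides the Newton systems, a round uses only componentwise operations, sums and sorting. It therefore takes $O(\log^2n)$ parallel arithmetic time on polynomially many processors [5].

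## 3 Analysis of the algorithm

We first analyze one call of Test$(J)$ by means of a potential function. We then show that the majority vote is correct, and derive the iteration bound.

In Sects. 3.1–3.3, $(x^*,s^*)$ denotes a point of $\bar{\mathcal F}$ with

$$0\le x^*\le e,\qquad 0\le s^*\le e,\qquad x^*s^*=0,\qquad |R|\le r,\tag{5}$$

where $R=\{i:x_i^*>0\}$. We assume that one of the following cases holds:

- **(Y)** $x_k^*\ge a$ for some $k\in J$;
- **(N)** $s_k^*\ge a$ for every $k\in J$.

A vote is *wrong* if it is "no" in case (Y), or "yes" in case (N).

### 3.1 Technical lemmas

**Lemma 3.1** *The procedure is well defined. Throughout it, $w\in[-1,1]^n$, the weights do not decrease, and*

$$e^T\gamma\le\Gamma:=\frac T{8\rho}.$$

*Proof* The right-hand side of (4) is continuous and nonincreasing in $\beta$, with values in $[0,a]$. Hence (4) has exactly one solution. The function is piecewise linear, so the solution is found by sorting its breakpoints.

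Suppose two points of $\bar{\mathcal F}$ have the same value of $x+\gamma s$. Their difference satisfies $\Delta x=-\gamma\Delta s$, and (1) forces $\Delta s=0$. Thus $(x,s)\mapsto x+\gamma s$ is an injective affine map from $\bar{\mathcal F}$ to $\mathbb R^n$. It is bijective because the dimensions agree, so (2) has a unique solution.

The vector $w+\alpha q$ is a convex combination of $w$ and $\Pi(w+d)$, and rounding toward zero keeps it in the cube. The weights do not decrease because $g\ge0$. Since $\alpha\gamma^Tg\le1$, each pass adds at most $\lambda+nh$ to $e^T\gamma$. Therefore

$$e^T\gamma\le2+\frac T{16\rho}\le\Gamma,$$

where we used $T\ge32\rho$. □

The shift $\beta$ is chosen so that a wrong vote makes the following quantity negative by a fixed amount.

**Lemma 3.2** *Let $S=(u-x^*)^T(v-s^*)$. Then $S\le0$, and $S\le-a^2/4$ if the vote is wrong.*

*Proof* Put $\tau=e_J^Tu$, so that $\beta=(a-\tau)_+$. We have $u\ge0$, $v\ge\beta e_J$ and $u^Tv=\beta\tau$. Hence

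$$S=u^Tv-u^Ts^*-v^Tx^*\le\beta\tau-\sum_{k\in J}u_ks_k^*-\beta\sum_{k\in J}x_k^*.$$

In case (Y), this gives $S\le\beta(\tau-a)=-\beta^2$. A wrong vote means $\beta\ge a/2$.

In case (N), it gives $S\le-\tau(a-\beta)\le0$. A wrong vote means $\beta<a/2$, and then $\tau\ge a-\beta>a/2$. □

**Lemma 3.3** *Componentwise, $|q|\le\min(|d|,2)$, $d\le q+z$, and*

$$q(w+s^*)\le d(w+s^*)+\tfrac14d^2-z.\tag{6}$$

*Proof* The first two assertions follow from the definition of $\Pi$. We claim that

$$(d_k-q_k)(w_k+q_k+s_k^*)\ge z_k\qquad\text{for every }k.$$

If $w_k+d_k>1$, the left-hand side equals $z_k(1+s_k^*)$. If $w_k+d_k<-1$, then $z_k=0$ and both factors are nonpositive, because $s_k^*\le1$. In the remaining case both sides vanish.

Rearranging the claim and using $(d_k-q_k)q_k\le d_k^2/4$ gives (6). □

### 3.2 Analysis of the feasibility step

We use the potential

$$\Psi=\gamma^T(w+s^*)^2-2(x^*)^Tw.$$

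The vector $s^*$ may be dense, and it enters through weights of small total mass. The sparse vector $x^*$ enters only linearly. Initially $\Psi\le1$, and at all times $\Psi\ge-2r$.

**Lemma 3.4** *Let $\Psi^+$ be the potential after one pass. Let $\chi=1$ if the vote of that pass is wrong, and $\chi=0$ otherwise. Then*

$$\Psi^+-\Psi+\frac{a^2}4\chi\le\frac3T+2\sum_{i\in R}\alpha g_i,\tag{7}$$

$$\Psi^+-\Psi+\frac{a^2}4\chi\le\frac3T+6\sqrt\Gamma+2\sum_{i\in R}\alpha|q_i|.\tag{8}$$

*Proof* Apply (1) to $(u+\gamma d,v-d)$ and $(x^*,s^*)$. Since $u/\gamma-v=w$, we obtain

$$0\le S-\gamma^T\big(d(w+s^*)\big)+(x^*)^Td-\gamma^Td^2.$$

Put $Q=\gamma^T\big(q(w+s^*)\big)-(x^*)^Tq$. By Lemma 3.3,

$$Q\le S-\tfrac34\gamma^Td^2-\gamma^Tz+(x^*)^Tz\le S-\tfrac34\gamma^Tg+\sum_{i\in R}g_i.\tag{9}$$

Let $\eta=\alpha\gamma^Tg\le1$, and let $\Psi'$ be the potential after step 4. We have $\alpha^2\gamma^Tq^2\le\eta$, $|w+\alpha q+s^*|\le2$ and $4\lambda\le1/4$. Thus

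$$\Psi'-\Psi=2\alpha Q+\alpha^2\gamma^Tq^2+\lambda\alpha\,\gamma^T\big(g\,(w+\alpha q+s^*)^2\big)\le2\alpha Q+\tfrac54\eta.\tag{10}$$

Rounding $w$ raises the potential by at most $4h\Gamma+2rh$, and rounding $\gamma$ raises it by at most $4nh$. Since $\Gamma\le T$ and $n\ge2$,

$$\Psi^+-\Psi'\le\frac4{nT}+\frac6{T^2}\le\frac3T.\tag{11}$$

Combining (9) and (10) gives

$$\Psi'-\Psi\le2\alpha S-\tfrac14\eta+2\sum_{i\in R}\alpha g_i.$$

By the definition of $\alpha$, either $\alpha=1$ or $\eta=1$. In both cases Lemma 3.2 gives $2\alpha S-\eta/4\le-a^2\chi/4$. With (11), this proves (7).

For (8), the Cauchy–Schwarz inequality gives

$$\alpha\gamma^T\big(q(w+s^*)\big)\le\big(\alpha^2\gamma^Tq^2\big)^{1/2}\big(\gamma^T(w+s^*)^2\big)^{1/2}\le2\sqrt\Gamma.$$

Hence (10) yields

$$\Psi'-\Psi+\frac{a^2}4\chi\le4\sqrt\Gamma+\frac32+2\sum_{i\in R}\alpha|q_i|.$$

Since $\Gamma\ge1$, adding (11) proves (8). □

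### 3.3 Upper bound for the number of wrong votes

Estimate (7) is useless when $\alpha g_i$ is very large for some $i\in R$. The procedure cannot recognize these passes, because it does not know $R$. However, each of them at least doubles a weight indexed by $R$, so they are rare. Estimate (8) limits the harm they do.

**Lemma 3.5** *Fewer than $T/2$ votes are wrong. Thus Test$(J)$ returns "yes" in case (Y) and "no" in case (N).*

*Proof* Let $p_{it}$ be the value of $\min(1,\lambda\alpha g_i)$ in pass $t$. The weight $\gamma_i$ starts at $1/n$ and never exceeds $T$. Since $\log(1+y)\ge\frac12\min(1,y)$ for $y\ge0$,

$$\sum_{t=1}^Tp_{it}\le2\Lambda\qquad\text{for every }i.\tag{12}$$

Call pass $t$ *bad* if $p_{it}=1$ for some $i\in R$, and *good* otherwise. By (12), there are at most $2r\Lambda$ bad passes.

In a good pass, $\alpha g_i=p_{it}/\lambda$ for all $i\in R$. Therefore

$$\sum_{t\text{ good}}\ \sum_{i\in R}\alpha g_i\le\frac{2r\Lambda}\lambda=32\rho r\Lambda.\tag{13}$$

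In every pass, $(\alpha q_i)^2\le\min(4,\alpha g_i)\le p_{it}/\lambda$. By (12) and the Cauchy–Schwarz inequality, each $i$ satisfies

$$\sum_{t\text{ bad}}\alpha|q_i|\le\Big(2r\Lambda\cdot\frac{2\Lambda}\lambda\Big)^{1/2}=8\Lambda\sqrt{r\rho}.\tag{14}$$

Let $N$ be the number of wrong votes. Add (7) over the good passes and (8) over the bad ones. The net decrease of $\Psi$ is at most $1+2r$. With (13) and (14), we get

$$\frac{a^2}4N\le4+2r+64\rho r\Lambda+16r\Lambda\sqrt{r\rho}+12r\Lambda\sqrt\Gamma.$$

Now use $r\le\rho^3$, $\Lambda\ge1$ and $\Gamma=T/(8\rho)$, followed by (3):

$$\frac{a^2}4N\le86\rho^5\Lambda+4.25\,\rho^{5/2}\Lambda\sqrt T\le\Big(\frac{86}{3600}+\frac{4.25}{60}\Big)a^2T<\frac{a^2T}{10}.$$

Thus $N<0.4\,T$. □

### 3.4 Iteration bound

We now let $(x^*,s^*)$ be an admissible pair in the original variables. Call an index $j$ *tight* if

$$j\in G\ \text{ and }\ x_j^*\ge ax_j^0,\qquad\text{or}\qquad j\notin G\ \text{ and }\ s_j^*\ge as_j^0.$$

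Let $\ell\ge1$ be any upper bound on the number of indices that are not tight. One may always take $\ell=n$, and the algorithm does not use $\ell$.

**Lemma 3.6** *Throughout Algorithm 1,*

$$\bar x\bar s=\mu e,\qquad x^*\le\bar x,\qquad s^*\le\bar s.\tag{15}$$

*Each level of each search contains at most $\min(n,2\ell)$ tests.*

*Proof* We work in the exchanged variables. Relations (15) hold initially. Suppose they hold at the start of a main iteration. Then $(x^*/\bar x,s^*/\bar s)$ satisfies (5), so Lemma 3.5 applies to every tested set that falls under (Y) or (N).

If $j\in I$, then $\{j\}$ received "yes". So (N) fails for $\{j\}$, which means $s_j^*<a\bar s_j$.

If $x_j^*\ge a\bar x_j$, then every set containing $j$ falls under (Y), and so $j\in I$. Hence $x_j^*<a\bar x_j$ for all $j\notin I$.

It follows that the update preserves (15).

A tight index never enters $I$, so its bound $\bar s_j$ never changes. Consequently a set of tight indices always falls under (N). The sets at one level are disjoint, so at most $\ell$ of them receive "yes". The next level therefore has at most $\min(n,2\ell)$ sets. □

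**Theorem 3.7** *Fix $\theta\in(0,1)$, and let $0<\epsilon\le n\mu^0/2$. Algorithm 1 stops after at most*

$$\Big(1+\frac1\theta\log\frac{n\mu^0}\epsilon\Big)\big(1+\lceil\log_2n\rceil\big)\,T+1=O\Big(r^{5/3}\log^3n\,\log\frac{n\mu^0}\epsilon\Big)$$

*rounds, where the implied constant depends only on $\theta$. If an admissible pair $(x^*,s^*)$ exists, then:*

1. *The output satisfies $|c^Tx-c^Tx^*|<\epsilon$.*
2. *If $x^*+s^*\ge\sigma e$ with $\sigma>0$, and $\epsilon\le n\sigma^2$, then $\hat B$ and its complement form the optimal partition.*
3. *If, in addition, the optimal pair is unique, then $\hat B$ is the optimal basis.*
4. *Every round solves at most $\min(n,2\ell)$ Newton systems.*

*Proof* After $K$ main iterations, $\mu\le\mu^0\exp(-\theta K)$. A search has at most $1+\lceil\log_2n\rceil$ levels, and each level takes $T$ rounds. This gives the number of rounds. Item 4 is part of Lemma 3.6.

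For item 1, let $(\tilde x,\tilde s)$ be the admissible pair in the final exchanged and scaled variables. By (15), its components lie in $[0,1]$. The last feasibility step produces $(d,-d)\in\bar{\mathcal F}$. By (1),

$$0\le(d-\tilde x)^T(-d-\tilde s)=-\|d\|^2+d^T(\tilde x-\tilde s),$$

so $\|d\|\le\|\tilde x-\tilde s\|\le\sqrt n$. In the original variables, $|x_j|=\bar x_j|d_j|$ whether or not $j\in G$. Since $Ax=b$ and $c=A^Ty^*+s^*$ for a dual optimal $y^*$,

$$|c^Tx-c^Tx^*|=|x^Ts^*|\le\sum_{j=1}^n\bar x_j\bar s_j|d_j|\le\mu\sqrt n\,\|d\|\le n\mu<\epsilon.$$

For item 2, we have $\mu<\sigma^2$ at termination. If $x_j^*>0$, then (15) gives $\bar x_j\ge\sigma$ and $\bar s_j=\mu/\bar x_j<\sigma$. So $j\in\hat B$. In the same way, $s_j^*>0$ implies $j\notin\hat B$.

For item 3, write $B=\hat B$. A nonzero vector in the null space of $A_B$ could be used to perturb $x_B^*>0$, giving a second optimal pair. A nonzero vector in the null space of $A_B^T$ could be used to perturb $y^*$, because $s^*$ is positive outside $B$. This would change $s^*$, since $A$ has full row rank. Hence $A_B$ is square and nonsingular, and the optimal pair is obtained from $A_Bx_B=b$ and $A_B^Ty=c_B$. □

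## 4 Applications

We give three consequences of Theorem 3.7. The first shows that $r$ and $\sigma$ need not be known when the optimal pair is unique.

**Corollary 4.1** *Suppose that (P) and (D) have a unique optimal pair, with optimal basis $B$ and $\sigma e\le x^*+s^*\le\xi e$, where $\sigma>0$. Given $\xi$ and any index set $G$, this pair can be computed exactly in*

$$O\big(r^{5/3}\log^3n\,\log(2\xi/\sigma)\big)$$

*rounds of $O(n\log n)$ linear systems each, where $r=\max(1,|G\triangle B|)$.*

*Proof* Take $x^0=s^0=\xi e$ and $\theta=1/2$. Run Algorithm 1 side by side for the error bounds $1,2,4,\dots,n$, without its stopping rule. After each main iteration, check whether the current $\hat B$ is a primal and dual feasible basis, and stop at the first success.

One of the runs has an error bound between $r$ and $2r$. By Theorem 3.7, it succeeds once $\mu<\sigma^2$. □

With numerical estimates of the solution, the bound applies to the total number of Newton systems, so no parallelism is needed.

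**Corollary 4.2** *Let $(x^*,s^*)$ be an optimal pair with $\|x^*+s^*\|_\infty\le\xi$. Put $\pi_j^*=x_j^*$ for $j\in G$, and $\pi_j^*=s_j^*$ for $j\notin G$. Suppose we are given $\xi$, an integer $1\le\ell\le n$, and a vector $\pi>0$ such that $\pi^*\le2\pi$, and $\pi_j^*\ge\pi_j/2$ for all but $\ell$ indices. Then, for $0<\epsilon\le\xi\|\pi\|_\infty$, the optimal value can be computed to within $\epsilon$ with*

$$O\big(\ell^{8/3}\log^3n\,\log(n\xi\|\pi\|_\infty/\epsilon)\big)$$

*Newton systems in total.*

*Proof* Put $\mu^0=2\xi\|\pi\|_\infty$. Start the variable estimated by $\pi_j$ at $2\pi_j$, and its complementary variable at $\mu^0/(2\pi_j)\ge\xi$.

An error has $\pi_j^*=0$, so the pair is admissible with $r=\ell$. With $\theta=3/4$, all but $\ell$ indices are tight. Items 1 and 4 of Theorem 3.7 give the claim. □

The last application is in the bit model. For integer data with sparse solutions, the required accuracy is itself controlled by $r$.

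**Corollary 4.3** *Consider*

$$\min\{c^Tx:Mx\ge b,\ x\ge0\},\qquad \max\{b^Ty:M^Ty\le c,\ y\ge0\}.$$

*Let the data be integers of absolute value at most $U\ge2$, and let $n$ be the number of rows plus the number of columns of $M$. Suppose that some optimal $x$ and $y$ have at most $r$ nonzero components together, where $r$ is given.*

*Then the exact optimal value can be computed deterministically in parallel time polynomial in $r$ and $\log(nU)$, with a number of processors polynomial in $n$ and $\log U$. If the optimal $x$ and $y$ are unique, they can be computed within the same bounds.*

*Proof* Introduce slack variables, so that $A=[M,-I]$, and let $G$ be the set of slack columns. The errors are then the nonzero components of $x$ and $y$.

Restrict each of the two problems to the support of its sparse solution, and choose an optimal vertex of the restriction. These vertices are optimal for the original problems. Each is zero or solves a nonsingular integer system of order at most $r$. By Cramer's rule, each has numerators and a common denominator bounded by $H=(rU)^r$.

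All positive variables and slacks of this pair therefore lie between $\sigma=1/H$ and $\xi=(r+1)UH$. The optimal value has denominator at most $H$.

Apply Theorem 3.7 with $x^0=s^0=\xi e$, $\theta=1/2$ and $\epsilon=1/(4H^2)$. Then

$$\log(n\xi^2/\epsilon)=O\big(\log n+r\log(rU)\big).$$

Truncate the computed value, adding an error of at most $\epsilon$. The total error is below $1/(2H^2)$, so continued fractions recover the exact value in time polynomial in $\log H$. If the optimal pair is unique, it is strictly complementary, and item 3 of the theorem applies.

It remains to bound the bit cost of a round. The components of $\bar x$ and $\bar s$ are $\xi$ times powers of $1/2$. Those of $w$ and $\gamma$ are multiples of $h$ bounded by $T$. Thus every round works with rational numbers of polynomial length. Sorting, iterated addition, rational arithmetic and the solution of nonsingular rational systems all lie in NC [4]. □

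A matrix game takes this form after its payoffs are shifted to be positive, with $b=e$ and $c=e$. The optimal solutions are then its equilibrium strategies divided by its value. Hence the value of a game that has *some* equilibrium of polylogarithmic support, and integer payoffs of polylogarithmic length, is computable in polylogarithmic time with polynomially many processors.

**Remark 4.4** Lemmas 3.1–3.6 use only that $\mathcal F$ is monotone. They therefore apply to $\mathcal F=\{(x,s):s=Mx+f\}$ whenever $M+M^T$ is positive semidefinite. The round bound and items 2 and 4 of Theorem 3.7 thus hold for monotone linear complementarity problems, which include the optimality conditions of convex quadratic programs.

## 5 Conclusions and remarks

We have shown that the domination hypothesis of full-Newton step IIPMs can be maintained under a constant barrier update. Apart from logarithmic factors, the parallel time per digit then depends only on the number of errors in a guessed basis.

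The result has three limits.

- Without tight estimates, a round may contain $n$ Newton systems. The gain is then in parallel time, not in total work. There is no gain over the square-root bound when $r$ exceeds $n^{3/10}$.
- When the optimal pair is not unique, we obtain the optimal value, and also the optimal partition if a strictly complementary pair is admissible. We do not obtain an optimal solution, since the final vector $x$ may have negative components.
- The constants have not been optimized, and we report no numerical tests.

The exponent $5/3$ comes from balancing the two bad-pass terms in Lemma 3.5. We do not know whether it can be lowered to $1$, which would mean about one round per error.
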